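# Composite Objective Mirror Descent and the Minimax Regret of Every Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a regret bound for composite objective mirror descent that improves with the regularizer. It holds for every norm, compact convex domain and continuous convex regularizer. Up to a shift of the losses by a fixed linear function, no algorithm improves on it by more than a factor $O(\log\log T)$, and this gap is tight. We then characterize the minimax regret, up to a constant rescaling of the Lipschitz bound, by the variation of martingales in the domain. A lazy update attains this characterization. It is optimal within a constant factor for regularizers at most half as steep as the losses in Euclidean, $\ell_p$ and Schatten $p$-norms, for fixed $1<p\le2$. As an application, mixed-norm regularization with groups of size $k$ can lower the regret by a factor $\sqrt k$, although it is not strictly convex.

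## 1 Introduction and Problem Statement

In regularized online learning, a learner chooses points $w_t$ in a convex set $\Omega$ and pays $f_t(w_t)+r(w_t)$. The convex loss $f_t$ is revealed after each choice, while the convex regularizer $r$ is known from the start. The goal is to control the regret

$$R_T=\max_{u\in\Omega}\sum_{t=1}^T\big[f_t(w_t)+r(w_t)-f_t(u)-r(u)\big].\tag{1}$$

Duchi, Shalev-Shwartz, Singer and Tewari (2010) proposed the COMID update

$$w_{t+1}=\operatorname*{argmin}_{w\in\Omega}\ \eta\langle f_t'(w_t),w\rangle+B_\psi(w,w_t)+\eta r(w),\tag{2}$$

where $B_\psi$ is the Bregman divergence of an $\alpha$-strongly convex function. If $\|f_t'\|_*\le G$, $B_\psi(\cdot,w_1)\le D^2$ and $w_1$ minimizes $r$, their main theorem gives, after tuning $\eta$,

$$R_T\le GD\sqrt{2T/\alpha}.\tag{3}$$

Thus the regularizer does no harm. They also show that a strongly convex regularizer reduces the regret to $O(\log T)$. We ask how much an arbitrary regularizer helps, and whether the update in Eq. (2) can collect the benefit.

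Our answer uses the quantity

$$A_n(G)=\max_W\ \mathbb E\Big[G\sum_{t=1}^n\|W_t-W_{t-1}\|-n\big(r(W_n)-r(W_0)\big)\Big],\qquad C_T(G)=\sum_{k\ge0:\,2^k\le T}A_{2^k}(G),\tag{4}$$

where $W$ ranges over dyadic martingales in $\Omega$. It measures how far a martingale can travel when it must pay for the gap in Jensen's inequality for $r$. Adding a convex function to $r$ can only decrease it.

Our main theorem states that COMID, restarted at powers of two with suitable Bregman functions, satisfies $R_T\le13\,C_T(G)$ for all $T$ (Section 4). Up to constants, this contains both Eq. (3) and the logarithmic bound, and it can be polynomially smaller than either. Section 5 gives a lower bound for each individual regularizer that matches within $O(\log\log T)$. Section 6 removes this last factor with a lazy update, and shows that no formula based on the orders of the $A_n$ can do so. Section 7 gives explicit step sizes in the Euclidean case and treats mixed norms. Our general Bregman functions are defined by optimization over martingales, and we do not claim that they are efficiently computable.

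## 2 Related Work

Composite regret bounds were proved for forward-backward splitting by Duchi and Singer (2009), for dual averaging by Xiao (2010), and for COMID by Duchi et al. (2010). Later analyses cover adaptive and time-varying Bregman functions (Joulani et al., 2017; Fang et al., 2020). Faster rates are known under strong or uniform convexity (Bartlett et al., 2007; Sridharan and Tewari, 2010; Sridharan, 2012). The optimality results in that line concern classes of losses with prescribed curvature. They do not determine the regret for a given $r$, and norm penalties have no such curvature.

The closest results concern the universality of mirror descent. Building on Pisier (1975), Srebro et al. (2011) show that for $r=0$ and symmetric sets, some Bregman function attains the optimal power-law rate up to logarithmic factors. Gatmiry et al. (2024) remove the logarithm for the $\sqrt T$ rate. We allow every $r$ and compare with the minimax regret at each finite horizon. A related question for probability forecasting is studied in arXiv:2612.25866, which gives near-optimal regret for every proper loss. To our knowledge, the upper and lower bounds below are the first that nearly match for arbitrary regularizers in arbitrary norms.

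Several of our tools have precedents. Smoothing by a supremum over martingales is Pisier's idea. Martingale variation was studied by Mertens and Zamir (1977), and the penalty in Eq. (4) resembles the offsets of Rakhlin and Sridharan (2014). Restarts are used to exploit curvature by Hazan and Kale (2014) and Juditsky and Nesterov (2014). Rakhlin et al. (2012) bound regret by sums of localized complexities over blocks. They and Foster et al. (2018) also derive algorithms from value functions, as we do in Section 6. Our lower bounds start from the easy direction of the duality of Abernethy et al. (2009). Adversaries that follow the running mean appear there and in Takimoto and Warmuth (2000).

## 3 Notation and Setting

Let $\Omega\subset\mathbb R^d$ be compact and convex with more than one point, and let $r$ be continuous and convex on $\Omega$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $\mathcal B(c,G)$ be the dual ball with center $c$ and radius $G$. We write $x_t=-f_t'(w_t)$ and $\bar x_t=\frac1t\sum_{s\le t}x_s$.

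Let $V_T(c,G)$ be the minimax value of Eq. (1) over convex losses whose negative subgradients lie in $\mathcal B(c,G)$. The usual $G$-Lipschitz game has value $V_T(G)=V_T(0,G)$. Changing $c$ amounts to adding a fixed linear function to the losses. All our algorithms observe only $x_t$.

Define the conjugate and the Fenchel gap

$$h(y)=\max_{w\in\Omega}\{\langle y,w\rangle-r(w)\},\qquad F(w,y)=r(w)+h(y)-\langle y,w\rangle\ge0 .$$

Then $F(w,y)=0$ exactly when $w\in\partial h(y)$. By the minimax theorem, the Lipschitz envelope of $r$ satisfies

$$r_\sigma(w):=\min_{v\in\Omega}\{r(v)+\sigma\|w-v\|\}=\max_{\|y\|_*\le\sigma}\{\langle y,w\rangle-h(y)\}.\tag{5}$$

It is $\sigma$-Lipschitz and nondecreasing in $\sigma$, and it equals $r$ on $\Omega$ if $r$ is $\sigma$-Lipschitz.

Let $\ell_t(w)=r(w)-\langle x_t,w\rangle$. The linearized regret $L_T=\sum_t\ell_t(w_t)+Th(\bar x_T)$ is at least $R_T$, with equality for linear losses. For each $u\in\Omega$,

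$$L_T(u):=\sum_{t=1}^T[\ell_t(w_t)-\ell_t(u)]=L_T-TF(u,\bar x_T).\tag{6}$$

Suppose the losses are linear, with $x_t\in\mathcal B(c,G)$ adapted to a finite filtration and $\mu_t=\mathbb E[x_t\mid\mathcal F_{t-1}]$. Every learner, even a randomized one, has $\mathbb E\ell_t(w_t)\ge-\mathbb Eh(\mu_t)$. Hence

$$V_T(c,G)\ge\mathbb E\Big[Th(\bar x_T)-\sum_{t=1}^Th(\mu_t)\Big].\tag{7}$$

A *dyadic martingale* has a deterministic starting point and increments $W_t-W_{t-1}=\epsilon_t\delta_t$. Here the $\epsilon_t$ are independent uniform signs and $\delta_t$ depends on $\epsilon_1,\dots,\epsilon_{t-1}$. We write $\Delta r_t=r(W_t)-r(W_{t-1})$, which has nonnegative conditional expectation.

Let $h_j^s(y)$ be the maximum of $\mathbb Eh(y+\sum_{t\le j}\epsilon_tz_t)$ over dyadic martingales with $\|z_t\|_*\le s$. Then

$$A_n(G)=n\sup_y\big[h_n^{G/n}(y)-h(y)\big].\tag{8}$$

To see this, note that every $\Omega$-valued function of $n$ signs is the endpoint of a dyadic martingale in $\Omega$. Therefore

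$$\mathbb Eh\Big(y+\sum_t\epsilon_tz_t\Big)=\max_W\Big\{\langle y,W_0\rangle+\sum_t\mathbb E\langle z_t,\delta_t\rangle-\mathbb Er(W_n)\Big\}.$$

Now maximize over the $z_t$, subtract $h(y)$, and use $\sup_y\{\langle y,W_0\rangle-h(y)\}=r(W_0)$. If $r$ is $\sigma$-Lipschitz, Eq. (5) shows that the supremum in Eq. (8) may be restricted to $\|y\|_*\le\sigma$.

Finally, let $D_zH(y)=\frac12H(y+z)+\frac12H(y-z)-H(y)$. For any function $H$ and positive integer $k$,

$$D_{kz}H(y)=\sum_{|i|<k}(k-|i|)\,D_zH(y+iz),\tag{9}$$

and the weights sum to $k^2$. If $H$ is convex and $v\in\partial H(y)$, the subgradient inequality at $y-z$ gives

$$H(y+z)-H(y)-\langle z,v\rangle\le2D_zH(y).\tag{10}$$

Eq. (8) with $n=1$ says that $A_1(s)$ is the supremum of $D_zh(y)$ over all $y$ and all $\|z\|_*\le s$.

## 4 Restarted Composite Objective Mirror Descent

We seek a Bregman function that is uniformly close to $r$ and yet makes the update stable. We first construct its conjugate.

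**Lemma 1** *Let $a=A_n(G)/n$. There is a convex function $H$ with $h\le H\le h+a$ and $D_zH\le a/n$ whenever $\|z\|_*\le G/n$. Consequently, for every positive integer $k$,*

$$A_n(kG)\le(1+k^2)A_n(G)\qquad\text{and}\qquad nA_1(G/\sqrt n)\le5A_n(G).\tag{11}$$

**Proof:** Write $h_j=h_j^{G/n}$. These functions are convex, and $h=h_0\le h_1\le\dots\le h_n\le h+a$. Prepending a step $\pm z$ to a martingale shows that $D_zh_j\le h_{j+1}-h_j$. Thus $H=\frac1n\sum_{j<n}h_j$ satisfies $D_zH\le(h_n-h)/n\le a/n$.

Let $Y$ be a dyadic martingale with $n$ steps of size at most $kG/n$. By Eq. (9),

$$\mathbb Eh(Y_n)\le\mathbb EH(Y_n)\le H(Y_0)+k^2a\le h(Y_0)+(1+k^2)a .$$

This proves the first inequality. For $\|v\|_*\le G/\sqrt n$, Eq. (9) with $k=\lceil\sqrt n\rceil$ gives $D_vh\le a+D_vH\le5a$, which proves the second. ■

**Lemma 2** *Let $a=A_n(G)/n$. There is a continuously differentiable, strongly convex function $\psi_n$ on $\mathbb R^d$ such that $r-2a\le\psi_n\le r$ on $\Omega$ and*

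$$\langle z,w-v\rangle-nB_{\psi_n}(w,v)\le9a\qquad\text{for all }v,w\text{ and all }\|z\|_*\le2G.\tag{12}$$

**Proof:** We have $a>0$, since otherwise $h$ would be affine and $\Omega$ a single point. Let $K=H+\frac\gamma2\|\cdot\|_2^2$, with $H$ from Lemma 1, and let $\psi=K^*$. Since $K$ is strongly convex, $\psi$ is finite and continuously differentiable. Conjugating $h\le K\le h+a+\frac\gamma2\|\cdot\|_2^2$ gives, for $w\in\Omega$,

$$\min_{v\in\Omega}\Big\{r(v)+\frac{\|w-v\|_2^2}{2\gamma}\Big\}-a\le\psi(w)\le r(w).$$

The minimum converges to $r(w)$ uniformly on $\Omega$ as $\gamma\to0$. Also, Eq. (9) gives $D_{z/n}H\le4a/n$ for $\|z\|_*\le2G$. So for small $\gamma$ we have both $\psi\ge r-3a/2$ on $\Omega$ and $D_{z/n}K\le9a/(2n)$.

Let $\theta=\nabla\psi(v)$, so that $v\in\partial K(\theta)$. The Fenchel–Young inequality and Eq. (10) give

$$\langle z/n,w-v\rangle-B_\psi(w,v)\le K(\theta+z/n)-K(\theta)-\langle z/n,v\rangle\le9a/n .$$

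To obtain $\psi_n$, add to $\psi$ a small positive multiple of $\|w\|_2^2-\max_{u\in\Omega}\|u\|_2^2$. This makes it strongly convex and only increases the divergence. ■

The next statement is the progress bound of Duchi et al. (2010, Lemma 1), with all terms retained and an arbitrary reference vector $b$.

**Lemma 3** *Let $w_{t+1}$ be given by Eq. (2) with $\eta=1/\beta$, and put $y_{t+1}=x_t+\beta(\nabla\psi(w_t)-\nabla\psi(w_{t+1}))$. Then $F(w_{t+1},y_{t+1})=0$, and for all $u\in\Omega$ and $b\in\mathbb R^d$,*

$$\begin{aligned}\ell_t(w_t)-\ell_t(u)={}&\beta\big[B_\psi(u,w_t)-B_\psi(u,w_{t+1})\big]-F(u,y_{t+1})+F(w_t,b)-F(w_{t+1},b)\\&+\langle x_t-b,w_{t+1}-w_t\rangle-\beta B_\psi(w_{t+1},w_t).\end{aligned}$$

**Proof:** The optimality condition for Eq. (2) says that $w_{t+1}$ minimizes $r-\langle y_{t+1},\cdot\rangle$ on $\Omega$. This is the first claim, and it implies

$$\ell_t(w_{t+1})-\ell_t(u)=\langle y_{t+1}-x_t,w_{t+1}-u\rangle-F(u,y_{t+1}).$$

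By the three-point identity, the inner product equals $\beta[B_\psi(u,w_t)-B_\psi(u,w_{t+1})-B_\psi(w_{t+1},w_t)]$. It remains to add

$$\ell_t(w_t)-\ell_t(w_{t+1})=F(w_t,b)-F(w_{t+1},b)+\langle x_t-b,w_{t+1}-w_t\rangle.\qquad■$$

*Restarted* COMID begins at a minimizer $w_1$ of $r-\langle c,\cdot\rangle$ on $\Omega$. After each round $n=1,2,4,\dots$ it sets

$$w_{n+1}=\operatorname*{argmin}_{w\in\Omega}\ \psi_n(w)-\langle\bar x_n,w\rangle.\tag{13}$$

It then computes $w_{n+2},\dots,w_{2n}$ by Eq. (2), with $\psi=\psi_n$ and $\eta=1/n$. The functions $\psi_n$ depend on neither the losses nor the horizon.

**Theorem 4** *If $x_t\in\mathcal B(c,G)$ for all $t$, then restarted* COMID *satisfies, for every $T$,*

$$R_T\le2A_1(G)+11\sum_{2^k<T}A_{2^k}(G)\le13\,C_T(G).$$

**Proof:** Since $w_1\in\partial h(c)$, Eq. (10) gives $L_1=h(x_1)-h(c)-\langle x_1-c,w_1\rangle\le2A_1(G)$. It therefore suffices to prove $L_m\le L_n+11A_n(G)$ when $n$ is a power of two and $n<m\le2n$.

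Sum Lemma 3 over $t=n+1,\dots,m$ with $b=\bar x_n$. Here $w_{m+1}$ denotes the output of Eq. (2), even if a restart discards it. Since $\|x_t-\bar x_n\|_*\le2G$, Eq. (12) applies. Dropping nonpositive terms, we get

$$\sum_{t=n+1}^m[\ell_t(w_t)-\ell_t(u)]\le nB_{\psi_n}(u,w_{n+1})+F(w_{n+1},\bar x_n)+9A_n(G).$$

Optimality in Eq. (13), followed by $r-2A_n(G)/n\le\psi_n\le r$, gives

$$\begin{aligned}B_{\psi_n}(u,w_{n+1})&\le\psi_n(u)-\psi_n(w_{n+1})-\langle\bar x_n,u-w_{n+1}\rangle\\&\le F(u,\bar x_n)-F(w_{n+1},\bar x_n)+2A_n(G)/n .\end{aligned}$$

Combining the two displays and using Eq. (6),

$$L_m(u)\le L_n(u)+nF(u,\bar x_n)+11A_n(G)=L_n+11A_n(G).$$

Maximizing over $u$ completes the proof. ■

The last display shows why restarting is cheap: a comparator far from the restart point has already lost a matching amount in the earlier rounds. The familiar rates follow directly.

**Corollary 5** *(i) If $\psi$ is $\alpha$-strongly convex and $B_\psi(\cdot,w^\circ)\le D^2$ on $\Omega$ for some $w^\circ\in\Omega$, then $A_n(G)\le GD\sqrt{2n/\alpha}$, and so $R_T=O(GD\sqrt{T/\alpha})$.*

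*(ii) If $r$ is $\lambda$-strongly convex with respect to $\|\cdot\|$, then $A_n(G)\le G^2/(2\lambda)$, and so $R_T=O(G^2\log(2T)/\lambda)$.*

**Proof:** For (i), strong convexity gives $\frac\alpha2\sum_t\mathbb E\|\delta_t\|^2\le\mathbb EB_\psi(W_n,w^\circ)-B_\psi(W_0,w^\circ)\le D^2$. Apply Cauchy–Schwarz and drop the penalty in Eq. (4). For (ii), each step contributes at most $G\|\delta_t\|-n\lambda\|\delta_t\|^2/2\le G^2/(2n\lambda)$ in conditional expectation. ■

In particular, one algorithm matches Eq. (3) for all choices of $\psi$ at once, up to a constant.

## 5 Lower Bounds for Every Regularizer

We now show that whatever an adversary can gain in $n$ rounds, it can gain again, up to a constant, each time the horizon doubles.

**Theorem 6** *For every $c$ and all $1\le n\le T$,*

$$V_T(c,G)\ge\frac n{10}\,\log_2\frac{2T}n\ \Big[h_n^{G/(2n)}(c)-h(c)\Big].$$

**Proof:** Put $\sigma=G/2$, $Q=\mathcal B(c,\sigma)$ and $V=V_T(c,G)$. For $y\in Q$ and $0\le t\le T$, define

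$$U_t(y)=\sup\ \mathbb E\sum_{s=t+1}^Ts\,[h(Y_s)-h(Y_{s-1})].$$

The supremum is over finitely supported martingales in $Q$ with $Y_t=y$ and $\|Y_s-Y_{s-1}\|_*\le\sigma/s$.

Given such a martingale with $t=0$, let $x_s=Y_{s-1}+s(Y_s-Y_{s-1})$. Then $x_s\in\mathcal B(c,G)$, $\mu_s=Y_{s-1}$ and $\bar x_T=Y_T$. By summation by parts, the right side of Eq. (7) is the objective defining $U_0$. A martingale may also stand still, so $0\le U_t\le U_0\le V$.

Let $\xi$ be centered and finitely supported, with $\|\xi\|_*\le\sigma/t$ and $y+\xi\in Q$. Using it as a first step gives

$$U_{t-1}(y)\ge t\,\mathbb E[h(y+\xi)-h(y)]+\mathbb EU_t(y+\xi)\ge\mathbb EU_t(y+\xi).\tag{14}$$

We combine these inequalities into a bound on second differences at scale $\sigma/n$. Fix $y,z$ with $y\pm z\in Q$ and $\|z\|_*\le\sigma/n$, and let $J=\lfloor\log_2(T/n)\rfloor$. With independent uniform bits $b_i,b_i'\in\{0,1\}$, set

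$$y_j=y+z\sum_{i=1}^j2^{-i}(b_i-b_i'),\qquad0\le j\le J .$$

For $|i|<2^j$, the point $y_j$ equals $y+iz/2^j$ with probability $(2^j-|i|)/4^j$. These are the normalized weights in Eq. (9), and $y_j\pm z/2^j\in Q$. Applying Eq. (14) with $\xi=\pm z/2^j$, we find for $1\le t\le2^jn$ that

$$4^{-j}D_z(th+U_t)(y)=\mathbb ED_{z/2^j}(th+U_t)(y_j)\le\mathbb E[U_{t-1}(y_j)-U_t(y_j)].\tag{15}$$

Let $I_0=\{1,\dots,n\}$, and let $I_j=\{2^{j-1}n+2,\dots,2^jn\}$ for $j\ge1$. Put $e_j=\mathbb EU_{2^jn}(y_j)$ and $e_{-1}=U_0(y)$. The increment $y_j-y_{j-1}$ is centered, is independent of $y_{j-1}$, and has norm at most $\sigma/(2^jn)$. Eq. (14) at the omitted time $2^{j-1}n+1$ therefore gives $\mathbb EU_{2^{j-1}n+1}(y_j)\le e_{j-1}$. Hence the sum of Eq. (15) over $t\in I_j$ is at most $e_{j-1}-e_j$. Summing over $j$,

$$D_z(\Lambda h+U)(y)\le V,\qquad\text{where }\Lambda=\sum_{j=0}^J4^{-j}\sum_{t\in I_j}t,\quad U=\sum_{j=0}^J4^{-j}\sum_{t\in I_j}U_t .\tag{16}$$

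Neither $\Lambda$ nor $U$ depends on the chosen $y$ and $z$.

Since $\sum_j4^{-j}|I_j|\le3n/2$, we have $0\le U\le3nV/2$. For $j\ge1$ and $N=2^{j-1}n\ge2$, we have $\sum_{t\in I_j}t=(N-1)(3N+2)/2\ge N^2$, so this $j$ contributes at least $n^2/4$ to $\Lambda$. The index $j=0$ contributes $n^2/2+n/2$, and its surplus covers the one exceptional case $n=j=1$. Thus

$$\Lambda\ge\frac{n^2}4(J+2)\ge\frac{n^2}4\log_2\frac{2T}n .$$

A dyadic martingale $Y$ starting at $c$ with $n$ steps of size at most $\sigma/n$ stays in $Q$. Applying Eq. (16) at each step gives $\Lambda[\mathbb Eh(Y_n)-h(c)]\le nV+U(c)\le5nV/2$, which proves the theorem. ■

**Corollary 7** *Let $\bar V=\sup_cV_T(c,G)$. Then $A_n(G)\log_2(2T/n)\le50\,\bar V$ for all $n\le T$, and*

$$\frac{C_T(G)}{50\,(1+\ln\log_2(2T))}\le\bar V\le13\,C_T(G).$$

*If $r$ is $G/2$-Lipschitz, the same statements hold with $V_T(G)$ in place of $\bar V$ and $170$ in place of $50$.*

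**Proof:** Theorem 6 and Eq. (8) give $A_n(G/2)\log_2(2T/n)\le10\bar V$, and Eq. (11) gives $A_n(G)\le5A_n(G/2)$. Summing over $n=2^k$ produces a harmonic sum with at most $\log_2(2T)$ terms. The upper bound is Theorem 4.

If $r$ is $G/2$-Lipschitz, only centers with $\|c\|_*\le G/2$ are needed in Eq. (8). For those centers $V_T(c,G/2)\le V_T(G)$. Repeat the argument with radius $G/2$, using $A_n(G)\le17A_n(G/4)$. ■

Some restriction on $r$ is needed when the center is fixed. For example, if $r=G\|\cdot\|$ and $0\in\Omega$, then $V_T(G)=0$.

For regular growth the bounds match up to constants. If $A_n\asymp n^\theta$ with $\theta>0$, take $n=T$. If $A_n\asymp\log^\theta(2n)$ with $\theta\ge0$, take $n=\lceil\sqrt T\rceil$.

## 6 Removing the Iterated Logarithm

The sum $C_T$ allows a different martingale at each scale. To close the gap we use one martingale for the whole game. Define

$$\Gamma_T(\sigma)=\max_W\ \mathbb E\sum_{t=1}^T\big[\sigma\|\delta_t\|+r_\sigma(W_{t-1})-r(W_T)\big],$$

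where $W$ ranges over dyadic martingales in $\Omega$. If $r$ is $\sigma$-Lipschitz, summation by parts gives

$$\Gamma_T(\sigma)=\max_W\ \mathbb E\sum_{t=1}^T\big[\sigma\|\delta_t\|-t\,\Delta r_t\big].\tag{17}$$

The corresponding algorithm is a lazy form of mirror descent. Set $\Psi_T=Tr$, and define backwards on $\Omega$

$$\Psi_{t-1}(m)=\min_{\substack{u,v\in\Omega\\u+v=2m}}\Big\{\frac{\Psi_t(u)+\Psi_t(v)}2-\frac{3G}2\|u-v\|\Big\}-r_G(m).\tag{18}$$

By compactness and induction, these functions are bounded and lower semicontinuous. Let $\widehat\Psi_t$ be the convex envelope of $\Psi_t$, and let $X_t=\sum_{s\le t}x_s$. The update is

$$v_t\in\operatorname*{argmin}_{v\in\Omega}\ \widehat\Psi_t(v)-\langle X_{t-1},v\rangle,\qquad w_t\in\operatorname*{argmin}_{w\in\Omega}\ r(w)+G\|w-v_t\|.\tag{19}$$

If $r$ is $G$-Lipschitz, we may take $w_t=v_t$.

**Theorem 8** *For every norm, domain, regularizer and horizon,*

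$$\Gamma_T(G/2)\le V_T(G)\le\Gamma_T(3G).$$

*On $G$-Lipschitz losses, the update in Eq. (19) has regret at most $\Gamma_T(3G)$.*

**Proof:** For the lower bound, consider any finite filtration, a martingale $W$ in $\Omega$, and martingale differences $\xi_t$ with $\|\xi_t\|_*\le G/2$. Let $\mu_t$ attain the maximum in Eq. (5) for $r_{G/2}(W_{t-1})$, and put $x_t=\mu_t+\xi_t$. Substituting $Th(\bar x_T)\ge\langle X_T,W_T\rangle-Tr(W_T)$ into Eq. (7) gives

$$V_T(G)\ge\mathbb E\sum_{t=1}^T\big[\langle\xi_t,W_t-W_{t-1}\rangle+r_{G/2}(W_{t-1})-r(W_T)\big].\tag{20}$$

For dyadic $W$, choose predictable $z_t$ with $\|z_t\|_*\le1$ and $\langle z_t,\delta_t\rangle=\|\delta_t\|$. Taking $\xi_t=G\epsilon_tz_t/2$ proves the lower bound.

For the upper bound, let $\Phi_t(X)=\max_{w\in\Omega}\{\langle X,w\rangle-\Psi_t(w)\}$. Let $u$ attain $\Phi_t(X_t)$, let $v$ attain $\Phi_t(X_{t-1})$, and put $m=(u+v)/2$. Eq. (18) and the choice of $v$ give

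$$\Phi_{t-1}(X_{t-1})\ge\langle X_{t-1},m\rangle-\Psi_{t-1}(m)\ge\langle X_{t-1},u\rangle-\Psi_t(u)+\frac{3G}2\|u-v\|+r_G(m).$$

Now $r_G(m)\ge r_G(v)-\frac G2\|u-v\|$ and $G\|u-v\|\ge\langle x_t,u-v\rangle$. Therefore

$$r_G(v)-\langle x_t,v\rangle\le\Phi_{t-1}(X_{t-1})-\Phi_t(X_t).$$

The left side is convex in $v$, and $v_t$ is a convex combination of points attaining $\Phi_t(X_{t-1})$. So the inequality holds for $v_t$ as well. The second step of Eq. (19) gives

$$\ell_t(w_t)=r_G(v_t)-G\|w_t-v_t\|-\langle x_t,w_t\rangle\le r_G(v_t)-\langle x_t,v_t\rangle.$$

Since $\Phi_T(X_T)=Th(\bar x_T)$, summing yields $L_T\le\Phi_0(0)$. Finally, unrolling Eq. (18) shows that

$$\Phi_0(0)=\max_W\mathbb E\sum_t\big[3G\|\delta_t\|+r_G(W_{t-1})-r(W_T)\big]\le\Gamma_T(3G).\qquad■$$

The two sides of Theorem 8 use different Lipschitz bounds. We next turn this difference into a multiplicative constant. Let $\kappa\ge1$ be such that

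$$\mathbb E\Big\|\sum_{t=1}^n\epsilon_tz_t\Big\|_*^2\le\kappa n$$

for all $n$ and all predictable $z_t$ with $\|z_t\|_*\le1$. For the Euclidean norm, $\kappa=1$. For $\ell_p$ and Schatten $p$-norms with $1<p\le2$, we may take $\kappa=1/(p-1)$. This follows from the inequality $\frac12(\|x+y\|_q^2+\|x-y\|_q^2)\le\|x\|_q^2+(q-1)\|y\|_q^2$, valid for $q\ge2$ (Ball et al., 1994).

**Theorem 9** *If $r$ is $G/2$-Lipschitz, then $\Gamma_T(3G)\le57\lceil400\kappa\rceil\,V_T(G)$. Hence the update in Eq. (19) is minimax optimal within a factor $O(\kappa)$, uniformly over $\Omega$, $r$ and $T$.*

**Proof:** We merge the steps of an optimal martingale into blocks. This reduces the penalty in Eq. (17) by a larger factor than it reduces the variation.

Write $\Gamma=\Gamma_T(3G)$, $V=V_T(G)$, $N=\lceil400\kappa\rceil$ and $\rho=\sqrt{8\kappa N}$. Then $\rho+1\le N/6$. Let $W$ attain $\Gamma$, and put $q_t=3G\|\delta_t\|-t\Delta r_t$. By Eq. (11) and Theorem 8,

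$$\mathbb Eq_t\le A_1(3G)\le37A_1(G/2)\le37\,\Gamma_T(G/2)\le37V .$$

This proves the claim if $T\le N$, so assume $T>N$.

Choose $z_t$ as in the previous proof, and let $M_t=\sum_{s\le t}\epsilon_sz_s$. Set $\tau_0=N$. Let $\tau_j$ be the first $t\in(\tau_{j-1},T]$ with $\|M_t-M_{\tau_{j-1}}\|_*\ge\rho$, or $T$ if there is none. Call block $j$ *short* if $\tau_j<T$ and $\tau_j-\tau_{j-1}\le2N$. By Doob's maximal inequality, a block is short with conditional probability at most $2N\kappa/\rho^2=1/4$.

Let $s_j$ count the short blocks among the first $j$. Then $3^{2s_j-j}$ is a nonnegative supermartingale starting at $1$. Let $J$ be the first $j$ with $2s_j>j$ or $\tau_j=T$, and put $\tau=\tau_J$. By optional stopping, $P(\tau<T)\le1/3$. For $j\le J$, at least half of the first $j-1$ blocks are longer than $2N$, so $\tau_{j-1}\ge jN$.

Given the past at time $\tau$, the continuation of $W$ is a dyadic martingale whose penalty weights $t$ exceed its own time indices $t-\tau$. It therefore contributes at most $\Gamma$ in conditional expectation, and nothing if $\tau=T$. Hence

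$$\Gamma\le37NV+\mathbb E\sum_{N<t\le\tau}q_t+\Gamma/3.\tag{21}$$

For $0\le j\le T$, let $W_j'=W_{\tau_{j\wedge J}}$ and $M_j'=M_{\tau_{j\wedge J}}$. These are martingales for the filtration at the same stopping times. Since $\langle M_t,W_t\rangle-\sum_{s\le t}\|\delta_s\|$ is a martingale,

$$\mathbb E\sum_{N<t\le\tau}\|\delta_t\|=\mathbb E\sum_{j=1}^T\langle M_j'-M_{j-1}',W_j'-W_{j-1}'\rangle .$$

The event $\{N<t\le\tau\}$ and the index $j$ of the block containing $t$ are both determined at time $t-1$. On that event $t\ge jN$. Since $\mathbb E[\Delta r_t\mid\mathcal F_{t-1}]\ge0$,

$$\mathbb E\sum_{N<t\le\tau}t\,\Delta r_t\ge N\,\mathbb E\sum_{j=1}^Tj\,[r(W_j')-r(W_{j-1}')].$$

The martingale differences $\xi_j=3G(M_j'-M_{j-1}')/N$ have norm at most $3G(\rho+1)/N\le G/2$. Applying Eq. (20) to $W'$ and $\xi$, with $r_{G/2}=r$, gives $\mathbb E\sum_{N<t\le\tau}q_t\le NV$. Eq. (21) now yields $\Gamma\le57NV$. ■

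The finer quantity $\Gamma_T$ is necessary. The next example shows that both sides of Corollary 7 are attained up to constants.

**Proposition 10** *Let $m\ge1$, $T=4^{2^m+1}$ and $G=1$, and use the $\ell_1$-norm. There are two $1/2$-Lipschitz regularizers $r^\flat$ and $r^\sharp$ whose values $A_n(1)$ agree within a factor $10$ for every $n$, while*

$$\sup_cV_T(c,1)\le53\ \text{ for }r^\flat,\qquad V_T(1)\ge m/850\ \text{ for }r^\sharp .$$

**Proof:** For $1\le i\le m$, let $\rho_i=2^{2^i}/\sqrt T\le1/2$, and let $r_i(w)=2^iw^2/2$ on $|w|\le2^{-i}\rho_i$. Its conjugate is $h_i(y)=2^{-i}\max_{|v|\le\rho_i}(vy-v^2/2)$. Define

$$r^\sharp(w^{(1)},\dots,w^{(m)})=\sum_ir_i(w^{(i)}),\qquad r^\flat(w)=\min\Big\{\sum_ir_i(w^{(i)}):\sum_iw^{(i)}=w\Big\},$$

on the product of the intervals and on their sum, respectively. Both functions are $1/2$-Lipschitz. Their conjugates are $\sum_ih_i(y^{(i)})$ and $\sum_ih_i(y)$.

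For either regularizer, Eq. (8) and Corollary 5, applied to each summand, give

$$A_n(1)\le\sum_i2^{-i}\min\{1,\rho_i\sqrt n\}.$$

Conversely, $D_sh_i(0)=h_i(s)\ge2^{-i}s\min\{s,\rho_i\}/2$ for $s>0$. Taking $s=1/\sqrt n$ in every coordinate and using Eq. (11) shows that $A_n(1)$ is at least one tenth of the displayed sum.

The same estimate for $r_i$ alone, at $n=\rho_i^{-2}$, gives $A_n(1)\ge2^{-i}/10$. Here $\log_2(2T/n)\ge2^{i+1}$, so Corollary 7 gives the lower bound $1/850$ for $r_i$. The proof of Theorem 6 used only that $V$ bounds the right side of Eq. (7), so the supremum of that right side is itself at least $1/850$. Independent adversaries in the $m$ coordinates add their values in Eq. (7). This proves the claim for $r^\sharp$.

For $r^\flat$, if $|c|\ge3/2$ then an endpoint of the domain has zero regret. Otherwise, for each $i$, predict $v_{t,i}\in[-\rho_i,\rho_i]$ by exponential weights for the losses $(v-x_t)^2/2$. These losses are $1/9$-exp-concave, because $|v-x_t|\le3$. The regret against a point of prior mass $\pi$ is therefore at most $9\ln(1/\pi)$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

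Give mass $1/4$ to each of $\pm\rho_i$, and mass $1/(6(1+|j|)^2)$ to each $j/\sqrt T$ with integer $|j|<2^{2^i}$. The masses sum to less than one. Let $Z=\sqrt T|\bar x_T|$. If $Z\ge2^{2^i}$, the best $v$ is an endpoint. Otherwise the best $v$ is $\bar x_T$, and rounding it toward zero to the grid costs at most $1/2$. So the $i$th learner has regret at most

$$17+18\ln(1+Z)\,\mathbf 1\{Z<2^{2^i}\}.$$

Play $w_t=\sum_i2^{-i}v_{t,i}$. Since $r^\flat(w_t)\le\sum_i2^{-i}v_{t,i}^2/2$, our regret is at most the sum of these bounds with weights $2^{-i}$. If $i_0$ is the first index with $Z<2^{2^{i_0}}$, then $\ln(1+Z)\le2^{i_0}$ and $\sum_{i\ge i_0}2^{-i}\le2^{1-i_0}$. The total is at most $17+36=53$. ■

## 7 Special Cases and Derived Algorithms

We close with an explicit Euclidean algorithm and a new rate for mixed-norm regularization.

### 7.1 Fobos

With $\psi=\frac12\|\cdot\|_2^2$, Eq. (2) is the Fobos update of Duchi and Singer (2009). In the Euclidean norm it attains our bound without restarts, and only its step sizes need to change. They are determined by the scalar function

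$$A_1(s)=\max_{u,w\in\Omega}\Big\{\frac s2\|u-w\|_2-\frac{r(u)+r(w)}2+r\Big(\frac{u+w}2\Big)\Big\}.$$

For $4^k\le t<4^{k+1}$, put $m_t=4^kA_1(G/2^k)$. This sequence is nondecreasing by Eq. (9).

**Proposition 11** *Suppose $\|x_t-c\|_2\le G$. Start Fobos at a minimizer of $r-\langle c,\cdot\rangle$, and use the step sizes $\eta_t=1/\beta_t$, where $\beta_t=\sum_{s\le t}G^2/(4m_s)$. Then for every $T$,*

$$R_T\le10\sum_{4^k\le T}4^kA_1(G/2^k)\le50\,C_T(G).$$

**Proof:** Suppose $F(w,y)=0$. Testing $h(y+v)$ at $u$ and $h(y-v)$ at $w$ gives $F(u,y)\ge\langle v,u-w\rangle-2D_vh(y)$. Take $v$ in the direction of $u-w$ with length $is$, where $i\ge0$ is an integer. By Eq. (9),

$$F(u,y)\ge is\|u-w\|_2-2i^2A_1(s).$$

With $i$ the integer nearest to $s\|u-w\|_2/(4A_1(s))$, the right side is at least $s^2\|u-w\|_2^2/(8A_1(s))-A_1(s)/2$. For $s=G/2^k$ and $4^k\le t<4^{k+1}$, this yields

$$(\beta_t-\beta_{t-1})B_\psi(u,w)\le F(u,y)+2m_t/t.\tag{22}$$

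Monotonicity of $m_t$ gives $\beta_t\ge tG^2/(4m_t)$. With $b=c$, the last line of the identity in Lemma 3 is thus at most $G^2/(2\beta_t)\le2m_t/t$.

Sum that identity over $t$, set $y_1=c$, and apply Eq. (22) to each pair $(w_t,y_t)$. The terms $F(u,y_t)$ with $2\le t\le T$ cancel, leaving

$$L_T(u)\le F(u,c)+4\sum_{t=1}^Tm_t/t .$$

Choose $u\in\partial h(\bar x_T)$. Then $L_T(u)=L_T$, and $F(u,c)\le2A_1(G)$ by Eq. (10). The sum of $1/t$ over each interval $[4^k,4^{k+1})$ is at most $2$, which proves the first inequality. The second follows from Eq. (11). ■

### 7.2 Mixed-norm regularization

Let $\Omega=[-1,1]^{d\times k}$, and let $r(W)=\lambda\sum_{i=1}^d\|\overline w_i\|_2$, where the $\overline w_i$ are the rows of $W$. Suppose the subgradients have entrywise $\ell_1$-norm at most $G$, as happens with sparse features. The primal norm is then the entrywise maximum.

For $r=0$ and $T\ge dk$, an adversary forces regret of order $G\sqrt{dkT}$ by spending $\lfloor T/(dk)\rfloor$ rounds of random signs on each entry. So Eq. (3) is at least of this order for every $\psi$. The results for strongly or uniformly convex regularizers do not apply, since $r$ is linear along rays.

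**Corollary 12** *In this setting $A_n(G)\le G\sqrt{dn}+2G^2\sqrt k/\lambda$, and restarted* COMID *has regret*

$$R_T=O\Big(G\sqrt{dT}+\frac{G^2\sqrt k}\lambda\log(2T)\Big).$$

*If $\lambda=G/(2d)$ and $T\ge dk\log_2^2(2T)$, then $V_T(G)=\Theta(G\sqrt{dT})$.*

**Proof:** Consider one step of a dyadic martingale and one row. Let $u$ and $v$ be the row's two possible next values, with $\|u\|_2\ge\|v\|_2$. Let $v'$ be the nonnegative multiple of $u$ with $\|v'\|_2=\|v\|_2$, and put

$$a=\tfrac12\big|\|u\|_\infty-\|v\|_\infty\big|,\qquad b=\|v-v'\|_2 .$$

Since $\|u-v'\|_\infty=\|u\|_\infty-\|v'\|_\infty$, the step in this row has size $\frac12\|u-v\|_\infty\le a+b$.

The step increases the conditional expectation of the row's squared maximum norm by at least $a^2$. That squared norm lies in $[0,1]$, so the expected sum of $a^2$ over all rows and steps is at most $d$. By Cauchy–Schwarz, the terms $a$ contribute at most $G\sqrt{dn}$ to Eq. (4).

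The regularizer pays for the terms $b$. Since $\|v\|_2\le\sqrt k$,

$$\|u\|_2+\|v\|_2-\|u+v\|_2\ge2\|v\|_2-\|v+v'\|_2=2\|v\|_2-\sqrt{4\|v\|_2^2-b^2}\ge\frac{b^2}{4\sqrt k}.$$

Let $b_*$ be the largest $b$ among the rows. After the penalty is subtracted, the remaining contribution of the step is at most

$$Gb_*-\frac{n\lambda b_*^2}{8\sqrt k}\le\frac{2G^2\sqrt k}{n\lambda}.$$

Summing over the $n$ steps bounds $A_n(G)$, and Theorem 4 bounds the regret.

For the lower bound, let $E_{i1}$ denote the coordinate matrices of the first column, and let $\mu=\lambda\sum_iE_{i1}$. Take $x_t=\mu+\frac G2\epsilon_tE_{i(t)1}$, where $i(t)$ cycles through the rows. Then $\|x_t\|_1\le G$ and $h(\mu)=0$. Testing $h(\bar x_T)$ on matrices with first column in $\{0,1\}^d$ and zeros elsewhere, Eq. (7) gives

$$V_T(G)\ge\frac G2\sum_{i=1}^d\mathbb E\Big[\sum_{t:\,i(t)=i}\epsilon_t\Big]_+ .$$

By Khintchine's inequality this is at least a constant times $G\sqrt{dT}$. Under the stated condition on $T$, the upper bound has the same order. ■
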